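# Splicing Episodes: A Short Proof of the RUDDER Optimality Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of RUDDER (Arjona-Medina et al.). The theorem says that a second order Markov reward redistribution has zero expected future rewards exactly when its mean rewards are the increments of the original $Q$-function. Our proof rests on an observation that involves no policy: since episodes can be spliced, the mean reward paid so far is determined by the current state-action pair. Each of the two conditions in the theorem then says that this amount equals the $Q$-value, so both implications follow at once. The proof needs neither the Bellman equation nor expectations conditioned on sub-sequences. It also describes all second order Markov redistributions, optimal or not.

## 1 Introduction

A reward that arrives long after the actions that earned it is hard to learn from. RUDDER [1] therefore pays the return in instalments along the episode. The instalments are called optimal if, after each of them, nothing further is to be expected. The main theorem of [1], its Theorem 2, identifies the optimal instalments as $Q$-value differences. Its proof treats the two implications by separate computations with conditional expectations.

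Our goal is to obtain the whole theorem from one elementary fact. The tool is **splicing**: if two episodes meet, the past of one can be continued by the future of the other. Splicing shows that the amount paid so far is a **potential**, that is, a function of the current state-action pair. What remains is to compare this potential with the $Q$-function.

**As an illustration,** consider couriers whose fee depends only on where their journey ends. The fee is paid leg by leg, according to a tariff that lists one amount for each road and day. Suppose two couriers meet in a town. They could travel on together, collect the same further instalments, and earn the same total fee. Hence they have been paid the same amount so far. On any onward route, the outstanding pay is the fee minus this amount. It is zero on average precisely when the amount already paid is the expected fee.

**Related Work.** Theorems 1–3 below are due to Arjona-Medina et al. [1] and keep their numbering. We know of no simpler proof of Theorem 2 in the later literature. Align-RUDDER [7] treats higher order redistributions, and RREDCoT [2] applies the theorem to reasoning models. The identity behind our Eq. (A1) already occurs near the end of the first half of the proof in [1]. There it is derived by conditioning on sub-sequences and is used for one implication only.

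Potentials come from reward shaping [5] and look-back advice [10]. That shaping shifts values by the potential is standard, as is the choice of a value function as potential [5, 8]. Skalse et al. [9] and Jenner et al. [3] show that rewards with path-independent returns come from a potential. Our Lemma 1 is a finite horizon instance of this principle, and we prove it directly. Related telescoping decompositions of the return appear in [4, 6]. Our contribution is to reduce the RUDDER theorem to this principle. None of the cited results is assumed in the proofs.

## 2 Reward Redistribution and Its Optimality

We first fix the setting of [1] and then state its three theorems.

**Episodes and Delayed Rewards.** Let $\tilde{\mathcal P}$ be a finite, undiscounted Markov decision process (MDP) with time steps $0,\dots,T$. As in [1], the state records the time. We write $x_t=(s_t,a_t)$ for a state with an admissible action, and $X_t$ for the corresponding random variable. An *episode* is a sequence $x_{0:T}$ in which $s_0$ has positive initial probability and $p(s_{t+1}\mid x_t)>0$ for all $t<T$. Only pairs and transitions that occur in episodes are considered. A formal symbol $x_{-1}$ precedes every episode.

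For a Markov policy $\pi$, the expectation $\mathrm E_\pi[\,\cdot\mid x_t]$ of a future quantity is taken by starting in $x_t$ and then following $\pi$. The reward of $\tilde{\mathcal P}$ is *delayed*: it is paid only after the last pair and has mean $\tilde r(x_T)$. The $Q$-function is therefore

$$
\tilde q^\pi(x_t)=\mathrm E_\pi[\tilde r(X_T)\mid x_t],\qquad \tilde q^\pi(x_{-1}):=0. \tag{1}
$$

**Second Order Markov Redistributions.** A *reward redistribution* is a fixed procedure that replaces the delayed reward by possibly random rewards $R_1,\dots,R_{T+1}$ and preserves the expected return of every episode. The transitions are unchanged, and the new process is denoted by $\mathcal P$.

**Theorem 1.** *A policy is optimal for $\mathcal P$ if and only if it is optimal for $\tilde{\mathcal P}$.*

The proof is in Section A1.2. A redistribution is *second order Markov* if $\mathrm E[R_{t+1}\mid x_{0:T}]$ depends only on $(x_{t-1},x_t)$. We denote this mean by $h(x_{t-1},x_t)$. Preservation of the return then reads

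$$
\sum_{u=0}^{T}h(x_{u-1},x_u)=\tilde r(x_T)\qquad\text{for every episode } x_{0:T}. \tag{2}
$$

**Zero Expected Future Rewards.** The following quantity measures how much reward is still delayed.

**Definition 1.** For $1\le t\le T$ and $0\le m\le T-t$, let

$$
\kappa(m,t-1)=\mathrm E_\pi\Big[\sum_{u=t}^{t+m}R_{u+1}\Bigm| x_{t-1}\Big]
=\mathrm E_\pi\Big[\sum_{u=t}^{t+m}h(X_{u-1},X_u)\Bigm| x_{t-1}\Big].
$$

For the window that reaches to the end of the episode, we abbreviate $\kappa(T-t-1,t)$ by

$$
K(x_t)=\mathrm E_\pi\Big[\sum_{u=t+1}^{T}h(X_{u-1},X_u)\Bigm| x_t\Big]. \tag{3}
$$

At $t=T$ the sum is empty and $K(x_T)=0$. The redistribution is *optimal* for $\pi$ if $K$ vanishes.

**Theorem 2 (main theorem).** *Consider a second order Markov reward redistribution of a delayed reward MDP, and fix a policy $\pi$. Then (I) holds if and only if (II) holds:*

*(I) $\kappa(T-t-1,t)=0$ for $0\le t\le T-1$.*

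*(II) $\mathrm E[R_{t+1}\mid x_{t-1},x_t]=\tilde q^\pi(x_t)-\tilde q^\pi(x_{t-1})$ for $0\le t\le T$.*

*In this case $\kappa(m,t-1)=0$ for all $1\le t\le T$ and $0\le m\le T-t$.*

Section A1.1 contains the complete proof.

**$Q$-Values from Immediate Rewards.** Learning algorithms use Theorem 2 through the next result. Let $q^\pi$ be the $Q$-function of $\mathcal P$. For a Markov behavior policy $\breve\pi$ and a state $s_t$ that it visits, put

$$
\psi^{\pi,\breve\pi}(s_t)=\mathrm E_{\breve\pi}[\tilde q^\pi(X_{t-1})\mid S_t=s_t].
$$

**Theorem 3.** *Suppose the conditions of Theorem 2 hold. At the pairs visited by $\breve\pi$ and by $\pi$, respectively,*

$$
\begin{aligned}
\mathrm E_{\breve\pi}[R_{t+1}\mid X_t=x_t]&=\tilde q^\pi(x_t)-\psi^{\pi,\breve\pi}(s_t),\\
q^\pi(x_t)=\mathrm E_{\pi}[R_{t+1}\mid X_t=x_t]&=\tilde q^\pi(x_t)-\psi^{\pi,\pi}(s_t).
\end{aligned}
$$

*In particular, the advantage functions of $\pi$ in $\mathcal P$ and $\tilde{\mathcal P}$ agree.*

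The proof is in Section A1.2.

## 3 Describing Reward Redistributions by Potentials

**The Amount Paid So Far.** The courier argument takes the following form.

**Lemma 1.** *If $h$ satisfies Eq. (2), there is a function $\Phi$ of the state-action pair such that, on every episode and for $0\le t\le T$,*

$$
\sum_{u=0}^{t}h(x_{u-1},x_u)\;=\;\Phi(x_t)\;=\;\tilde r(x_T)-\sum_{u=t+1}^{T}h(x_{u-1},x_u). \tag{4}
$$

We set $\Phi(x_{-1})=0$. The left equality turns (II) into the statement $\Phi=\tilde q^\pi$. The right equality turns (I) into the same statement. The lemma also yields a classification, proved in Section A1.2.

**Corollary 1.** *The mean rewards of second order Markov redistributions are exactly the functions $h(x_{t-1},x_t)=\Phi(x_t)-\Phi(x_{t-1})$ with $\Phi(x_{-1})=0$ and $\Phi(x_T)=\tilde r(x_T)$. For every policy $\pi$, their expected future rewards are $K=\tilde q^\pi-\Phi$. In particular, every policy has an optimal redistribution, whose mean rewards are unique.*

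**Splicing vs. Conditioning.** For (I) ⇒ (II), the proof in [1] first needs a lemma that extends equality of expected returns from episodes to sub-sequences. It combines this lemma with two Markov reductions, one for each process, in a chain of eleven equalities. For (II) ⇒ (I) it starts anew, using the Bellman equation for $m=0$ and a telescoping sum with nested expectations for $m>0$.

Eq. (4), in contrast, holds on each single episode before a policy is chosen, and its right side no longer contains the past. No conditioning on the past has to be introduced and then removed. The equivalence requires only the average of a constant, and the converse needs no argument of its own. The claim on $\kappa(m,t-1)$ follows by one subtraction, for all $m$ at once.

**Limitations.** Like the original theorem, ours concerns a finite horizon and determines only the means of the redistributed rewards. The second order assumption cannot be dropped (Section A2). We make no claim about how well a learned model approximates $\tilde q^\pi$.

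**Conclusion.** A second order Markov redistribution pays, in the mean, the increments of a potential. Its expected future reward is the gap between the $Q$-function and this potential. Both conditions of the RUDDER theorem say that the gap is zero.

# Appendix

## A1 Proofs

### A1.1 Splicing and the Main Theorem

**Proof of Lemma 1.** Let $x_{0:T}$ and $y_{0:T}$ be episodes with $x_t=y_t$. Then $(x_0,\dots,x_t,y_{t+1},\dots,y_T)$ is an episode, because its initial state and all its transitions are possible. For this episode, Eq. (2) gives

$$
\sum_{u=0}^{t}h(x_{u-1},x_u)=\tilde r(y_T)-\sum_{u=t+1}^{T}h(y_{u-1},y_u).
$$

The left side does not depend on the choice of $y_{0:T}$, and the right side does not depend on the choice of $x_{0:T}$. Both sides therefore take a single value on all episodes through the given pair $x_t$. Call it $\Phi(x_t)$. ∎

**Proof of Theorem 2.** Average the right equality of Eq. (4) over the futures that $\pi$ generates from $x_t$. By the definitions (1) and (3),

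$$
\Phi(x_t)=\tilde q^\pi(x_t)-K(x_t). \tag{A1}
$$

Since $K(x_T)=0$ in any case, (I) says that $\Phi=\tilde q^\pi$.

The left equality of Eq. (4) gives

$$
h(x_{t-1},x_t)=\Phi(x_t)-\Phi(x_{t-1}). \tag{A2}
$$

So (II) says that $\Phi$ and $\tilde q^\pi$ have the same increments along every episode. Both vanish at $x_{-1}$, hence (II) also says that $\Phi=\tilde q^\pi$. This proves the equivalence.

Finally, a sum over $t\le u\le t+m$ is the sum over $u\ge t$ minus the sum over $u>t+m$. The Markov property at time $t+m$ therefore gives

$$
\kappa(m,t-1)=K(x_{t-1})-\mathrm E_\pi[K(X_{t+m})\mid x_{t-1}],
$$

which is zero under (I). ∎

### A1.2 The Accompanying Results

**Proof of Theorem 1.** A policy induces the same distribution of episodes in both processes, and each episode has the same expected return in both. Hence each policy has the same expected return in both, and the maximizers coincide. ∎

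**Proof of Theorem 3.** A Markov policy draws $A_t$ from $S_t$ alone. Under $\breve\pi$, the law of $X_{t-1}$ given $X_t=(s_t,a_t)$ is therefore its law given $S_t=s_t$. Averaging (II) with respect to this law gives the first formula. The second is the case $\breve\pi=\pi$, because

$$
q^\pi(x_t)=\mathrm E_\pi[R_{t+1}\mid X_t=x_t]+K(x_t)
$$

and $K=0$. The offset $\psi^{\pi,\pi}(s_t)$ does not depend on the action, so it cancels in the advantage $q^\pi(s_t,a_t)-\sum_a\pi(a\mid s_t)\,q^\pi(s_t,a)$. ∎

**Proof of Corollary 1.** Every second order Markov redistribution has the stated form by Eq. (A2) and by Eq. (4) at $t=T$. The formula for $K$ is Eq. (A1). Conversely, let $\Phi$ have the stated boundary values. The rewards $R_{t+1}=\Phi(X_t)-\Phi(X_{t-1})$ are second order Markov and sum to $\tilde r(X_T)$, so they form a redistribution. It is optimal exactly for $\Phi=\tilde q^\pi$, and this choice has the required boundary values by Eq. (1). ∎

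## A2 Discussion of the Assumptions

**What about pairs that $\pi$ never visits?** We read (I) and (II) on all episodes of the MDP, which is the reading needed for the behavior policy in Theorem 3. Theorem 2 also holds if its assumptions and conclusions are all read $\pi$-almost surely. To see this, declare only the actions with $\pi(a\mid s)>0$ admissible. The episodes are then exactly the sequences of positive probability under $\pi$, and the proof applies unchanged.

**Does the convention $\tilde q^\pi(x_{-1})=0$ matter?** It only serves to state (II) at $t=0$. The functions $\Phi$ and $\tilde q^\pi$ also agree at $x_T$, where both equal $\tilde r(x_T)$. Equal increments for $1\le t\le T$ thus already force $\Phi=\tilde q^\pi$, and the equivalence remains true if the case $t=0$ is omitted from (II).

**Is the second order assumption needed?** Yes. Patil et al. [7] point out that optimal higher order redistributions need not be $Q$-value differences. For a small example, take $T=2$, a single action, and $\tilde r=0$. Let the states at times 0 and 1 be independent fair signs $\xi_0$ and $\xi_1$, and let there be a single state at time 2. Pay

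$$
R_1=0,\qquad R_2=\xi_0\xi_1,\qquad R_3=-\xi_0\xi_1.
$$

The return is preserved. Condition (I) holds, since $\mathrm E[R_2+R_3\mid\xi_0]=0$ and $\mathrm E[R_3\mid\xi_1]=0$. Condition (II) fails at $t=1$, since $\tilde q^\pi=0$ while $\mathrm E[R_2\mid\xi_0,\xi_1]=\pm1$. Here $R_3$ depends on the past before time 1, so it changes when episodes are spliced at that time.

## A3 References

[1] J. A. Arjona-Medina, M. Gillhofer, M. Widrich, T. Unterthiner, J. Brandstetter, and S. Hochreiter. RUDDER: Return decomposition for delayed rewards. In *Advances in Neural Information Processing Systems 32*, 2019. arXiv:1806.07857.

[2] M. Ielanskyi, K. Schweighofer, L. Aichberger, and S. Hochreiter. RREDCoT: Segment-level reward redistribution for reasoning models. arXiv:2606.06475, 2026.

[3] E. Jenner, H. van Hoof, and A. Gleave. Calculus on MDPs: Potential shaping as a gradient. arXiv:2208.09570, 2022.

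[4] H. Lin, H. Wu, J. Zhang, Y. Sun, J. Ye, and Y. Yu. Episodic return decomposition by difference of implicitly assigned sub-trajectory reward. arXiv:2312.10642, 2023.

[5] A. Y. Ng, D. Harada, and S. J. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In *International Conference on Machine Learning*, pages 278–287, 1999.

[6] H.-R. Pan and B. Schölkopf. Skill or luck? Return decomposition via advantage functions. In *International Conference on Learning Representations*, 2024. arXiv:2402.12874.

[7] V. Patil, M. Hofmarcher, M.-C. Dinu, M. Dorfer, P. Blies, J. Brandstetter, J. A. Arjona-Medina, and S. Hochreiter. Align-RUDDER: Learning from few demonstrations by reward redistribution. In *International Conference on Machine Learning*, 2022. arXiv:2009.14108.

[8] J. Schulman, P. Moritz, S. Levine, M. I. Jordan, and P. Abbeel. High-dimensional continuous control using generalized advantage estimation. In *International Conference on Learning Representations*, 2016.

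[9] J. Skalse, M. Farrugia-Roberts, S. Russell, A. Abate, and A. Gleave. Invariance in policy optimisation and partial identifiability in reward learning. In *International Conference on Machine Learning*, 2023. arXiv:2203.07475.

[10] E. Wiewiora, G. Cottrell, and C. Elkan. Principled methods for advising reinforcement learning agents. In *International Conference on Machine Learning*, pages 792–799, 2003.
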